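# NECESSARY CONDITIONS FOR DISTRIBUTED CONTROL OF THE WAVE EQUATION WITH MAXIMAL MONOTONE DAMPING

Claude

*Autonomous unpublished manuscript*

**Summary.** We derive necessary conditions for control problems with convex cost governed by $y_{tt}-\Delta y+\beta(y_t)\ni Bu$. Here $\beta$ is any maximal monotone graph with $0$ in its domain, $B$ takes values in $H_0^1$, and the cost satisfies a condition weaker than finiteness of the Hamiltonian. The adjoint state obeys conservation laws valid across the free boundary, and sign conditions where $\beta$ is vertical. Where $\beta$ is locally Lipschitz, it solves the adjoint equation with the generalized gradient, except possibly where the optimal velocity takes values in an explicit null set. A one-dimensional example with a time-dependent cost shows that this exception cannot be removed.

## 1. INTRODUCTION

The subject of this paper is the minimization of

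$$J(y,u)=\int_0^T L(t,y(t),u(t))\,dt \tag{1.1}$$

subject to

$$y_{tt}-\Delta y+\beta(y_t)\ni Bu\ \text{ in } Q,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0,\quad y_t(0)=v_0. \tag{1.2}$$

Here $\Omega\subset\mathbb R^N$ is a smooth bounded domain, $Q=(0,T)\times\Omega$, $L$ is convex in $(y,u)$, and $\beta$ is a maximal monotone graph. Dry friction and constraints on the velocity are special cases.

Tiba [14] studied this problem by Barbu's method of regularization, for a locally Lipschitz function $\beta$ with

$$|r|\max\partial\beta(r)\le C(|\beta(r)|+r^2+1), \tag{1.3}$$

where $\partial\beta$ is Clarke's generalized gradient. After reversal of time, his Theorem 4.1 associates with an optimal pair $[y^*,u^*]$ functions $m$, $q$ and $h\in L^1(Q)$ such that

$$m_{tt}-\Delta m-h=\int_t^T q\,ds,\qquad [q,B^*m_t]\in\partial L(y^*,u^*). \tag{1.4}$$

He proposed the relation

$$h\in\partial\beta(y_t^*)\,m_t \tag{1.5}$$

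as the expected one ((4.44) in [14]), and treated the cases of convex, concave and differentiable $\beta$. To my knowledge the later accounts [15], [16] reach differences of convex functions. The obstacle is that $h$ is the limit of a product of two weakly convergent sequences.

Related results concern nonsmooth parabolic equations [10], Maxwell's equations [18] and rate-independent evolutions [3]. For plasticity with inertia, [17] gives conditions for the regularized problem. I know of no optimality system for (1.2) with a multivalued graph.

Under the hypotheses of Section 2, we prove the following.

1. An optimality system holds for every maximal monotone $\beta$ with $0\in D(\beta)$, with no continuity or growth assumption (Theorem 4.4). It includes conservation laws, which yield the transmission condition for the adjoint state on a regular free boundary.
2. For locally Lipschitz $\beta$, relation (1.5) holds if $\beta$ has one-sided derivatives outside a countable set, and then in a sharper form. It also holds for every such $\beta$ if the distribution of $y_t^*$ has no singular continuous part (Corollary 4.5). Without (1.3), the adjoint equation is understood in a renormalized sense.
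3. Relation (1.5) can fail for a monotone, globally Lipschitz $\beta$ (Theorem 5.1). The integrand of this example depends on $t$, whereas that of [14] does not.

We do not regularize the equation. We combine exact penalization, in the spirit of Clarke [4], with the classical device of varying the independent variables. This gives a convex set of multipliers, from which one is selected. The idea of finding a sharper multiplier among convex combinations of auxiliary ones comes from Harder [7] and Harder and Wachsmuth [8], who use it for complementarity constraints. The counterexample rests on a memory effect of the kind described by Tartar [13].

Section 2 contains the hypotheses and two estimates, Section 3 the selection theorem, Section 4 the necessary conditions, and Section 5 the counterexample.

We write $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ with norm $|\nabla\cdot|_H$, $A=-\Delta$ with domain $H^2(\Omega)\cap V$, and $\Box=\partial_t^2-\Delta$. The space-time gradient is $D=(\partial_0,\dots,\partial_N)$, with $\partial_0=\partial_t$. We abbreviate $L^k(0,T;V)$ to $L^k(V)$, and similarly for other spaces.

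## 2. PRELIMINARIES

Let $U$ be a separable Hilbert space and $B:U\to V$ a bounded linear operator. By $B^*$ we mean the adjoint of $B:U\to H$. Assume

$$\beta=\partial j,\quad 0\in D(\beta),\quad y_0\in H^2(\Omega)\cap V,\quad v_0\in V,\quad j(v_0)\in L^1(\Omega).$$

For $u\in L^2(U)$, problem (1.2) has a unique solution $y=\mathcal Su$ with

$$y\in L^\infty(H^2(\Omega)\cap V),\qquad y_t\in L^\infty(V),\qquad y_{tt}\in L^2(Q). \tag{2.1}$$

See [1], [2] and [14, Theorem 2.1 and (2.11)]. The usual normalization $0\in\beta(0)$ is reached by subtracting a constant $c$ from $\beta$ and adding $A^{-1}c$ to $y$.

The integrand $L:[0,T]\times H\times U\to(-\infty,+\infty]$ is jointly measurable, and convex and lower semicontinuous in $(y,u)$. We fix a local minimizer $u^*\in L^2(U)$ of $J(\mathcal Su,u)$ with finite cost, and put $y^*=\mathcal Su^*$. We assume that there are $c,\rho>0$ and a nonnegative $\gamma\in L^2(0,T)$ with the following properties.

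**(L1)** $L(t,y,u)\ge-\gamma(t)(1+|y|_H)-c\|u\|_U$.

**(L2)** For every measurable $\hat y$ with $|\hat y(t)-y^*(t)|_H\le\rho$ a.e., there is a measurable $\hat u$ with $\|\hat u(t)\|_U\le\gamma(t)$ and $L(t,\hat y(t),\hat u(t))\le\gamma(t)$ a.e.

**REMARK.** These conditions hold in the setting of [14], where $L$ is autonomous and has a finite Hamiltonian. Indeed, (L1) follows from an affine minorant. The function $y\mapsto\min_u(L(y,u)+\|u\|^2)$ is finite, convex and lower semicontinuous, hence continuous. It is therefore bounded on a neighbourhood of the compact set $y^*([0,T])$. There the unique minimizer is bounded and weakly continuous in $y$, which gives (L2).

**LEMMA 2.1.** *Let $y=\mathcal Su$. Let $\tilde y\in H^1(V)\cap L^2(H^2(\Omega))$, $\tilde v\in H^1(H)\cap L^2(V)$ and $\tilde\xi\in L^2(Q)$, with $\tilde y(0)=y_0$ and $\tilde v(0)=v_0$. Suppose that for a constant $d\ge0$, a.e. in $Q$,*

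$$(r-\tilde v)(s-\tilde\xi)\ge-d\qquad\text{for all }[r,s]\in\beta.$$

*Put $e_1=\tilde y_t-\tilde v$ and $e_2=\tilde v_t+A\tilde y+\tilde\xi-Bu$. Then*

$$\|y(t)-\tilde y(t)\|_V\le\int_0^t\big(\|e_1\|_V+|e_2|_H\big)\,ds+(2d|Q|)^{1/2}.$$

**PROOF.** Let $\mathcal E^2=\|y-\tilde y\|_V^2+|y_t-\tilde v|_H^2$. Subtracting the equations gives

$$\tfrac12(\mathcal E^2)'\le(\|e_1\|_V+|e_2|_H)\,\mathcal E+d|\Omega|,\qquad \mathcal E(0)=0.$$

The quadratic form of Gronwall's lemma yields the claim. ∎

In particular,

$$|\mathcal Su(t)-\mathcal S\tilde u(t)|_H\le C\int_0^t\|u-\tilde u\|_U\,ds. \tag{2.2}$$

**LEMMA 2.2.** *There are $\delta,C>0$ such that*

$$J(y^*,u^*)\le J(y,u)+C\|y-\mathcal Su\|_{L^2(Q)}$$

*whenever $\|y-y^*\|_{L^\infty(H)}+\|u-u^*\|_{L^2(U)}\le\delta$.*

**PROOF.** We use an iteration of Filippov type. Let $b=\gamma+\|u\|_U$, which is bounded in $L^2(0,T)$ for $\delta\le1$. Starting from $[y^0,u^0]=[y,u]$, put

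$$y^{n+1}=\mathcal Su^n,\qquad d_n=|y^{n+1}-y^n|_H,\qquad\theta_n=2d_n/\rho .$$

Suppose that $y^n$ and $y^{n+1}$ are within $\rho/4$ of $y^*$, so that $\theta_n\le1$. Apply (L2) to $\hat y=y^n+(y^{n+1}-y^n)/\theta_n$, with $\hat y=y^n$ where $\theta_n=0$. Set $u^{n+1}=(1-\theta_n)u^n+\theta_n\hat u$. Convexity, (L1) and (2.2) give

$$\|u^{n+1}\|\le b,\qquad\|u^{n+1}-u^n\|\le Cb\,d_n,\qquad d_{n+1}(t)\le C\int_0^tb\,d_n\,ds,$$

$$L(t,y^{n+1},u^{n+1})\le L(t,y^n,u^n)+Cb\,d_n .$$

Iterating the inequality for $d_n$ gives $\sum_{n\ge1}\|d_n\|_\infty\le C\|d_0\|_{L^2}$. Moreover $\|d_0\|_\infty\le C\delta$.

For small $\delta$ the construction therefore continues indefinitely. It converges to a pair $[\mathcal S\bar u,\bar u]$ with $\|\bar u-u^*\|_{L^2(U)}\le C\delta$. By Fatou's lemma, $J(\mathcal S\bar u,\bar u)\le J(y,u)+C\|d_0\|_{L^2}$. Local optimality of $u^*$ completes the proof. ∎

## 3. AN ABSTRACT SELECTION THEOREM

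We use two classical facts.

* A nonempty bounded closed convex set $K$ in a Hilbert space has a strongly exposed point $e$ [9]. This means that some linear functional $\varphi$ attains its maximum over $K$ at $e$, and that the sets $K\cap\{\varphi\ge\alpha\}$ shrink in norm to $e$ as $\alpha\uparrow\varphi(e)$.
* If $\varphi$ is continuous and bounded below on a complete metric space, and $\varepsilon>0$, there is $\bar z$ with $\varphi(z)>\varphi(\bar z)-\varepsilon\operatorname{dist}(z,\bar z)$ for all $z\ne\bar z$ [5].

**THEOREM 3.1.** *Let $Z$ be a nonempty closed subset of a Hilbert space. Let $K$ be a bounded closed convex subset such that*

$$\text{for every } z\in Z \text{ there is } k\in K \text{ with } (k,z)\ge0. \tag{3.1}$$

*Then there is $e\in K$ with the following property: for every $\varepsilon>0$ there is $\bar z\in Z$ such that*

$$(e,z-\bar z)\ge-\varepsilon\|z-\bar z\|\qquad\text{for all } z\in Z \text{ near }\bar z. \tag{3.2}$$

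**PROOF.** By weak compactness, (3.1) passes to the intersection of a chain of closed convex subsets of $K$. By Zorn's lemma we may assume that $K$ is minimal with this property.

Let $e$ be strongly exposed by $\varphi$. Given $\varepsilon$, choose $\alpha<\varphi(e)$ so that $K_1=K\cap\{\varphi\ge\alpha\}$ lies within $\varepsilon/2$ of $e$. Put $K_2=K\cap\{\varphi\le\alpha\}$ and

$$Z_i=\{z\in Z:\ (k,z)\ge0\text{ for some }k\in K_i\},\qquad i=1,2.$$

These sets are closed and cover $Z$. Since $e\notin K_2$, minimality provides $z_0\in Z\setminus Z_2$.

Write $z\preceq z'$ if $(e,z-z')\le-\varepsilon\|z-z'\|$. This relation is transitive. The set $Z_0=\{z\in Z_1:z\preceq z_0\}$ is closed and contains $z_0$. For $z\in Z_0$ and $k\in K_1$,

$$(k,z)\le(k,z_0)-\tfrac\varepsilon2\|z-z_0\|. \tag{3.3}$$

The left side is nonnegative for some $k\in K_1$, so $Z_0$ is bounded.

Next, $Z_0\cap Z_2=\emptyset$. Otherwise, for $z$ in this intersection, the convex set $\{k\in K:(k,z)\ge0\}$ meets both $K_1$ and $K_2$. It then contains a point $k$ with $\varphi(k)=\alpha$, which belongs to $K_1\cap K_2$. By (3.3), $0\le(k,z)\le(k,z_0)<0$, a contradiction.

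Ekeland's principle gives $\bar z\in Z_0$ such that $z\in Z_0$ and $z\preceq\bar z$ imply $z=\bar z$. The set $Z\setminus Z_2$ is a neighbourhood of $\bar z$ in $Z$. Each of its points with $z\preceq\bar z$ lies in $Z_0$, and so equals $\bar z$. This proves (3.2). ∎

## 4. HYPERBOLIC CONTROL PROBLEMS

Put

$$v=y_t^*,\qquad f=Bu^*,\qquad \xi=f-\Box y^*\in\beta(v).$$

By (2.1), $y^*\in H^2(Q)$, $v\in H^1(Q)$ and $\xi\in L^2(Q)$.

Let $\mathcal R$ be the open set of real numbers near which $\beta$ is a Lipschitz function. On $Q_{\mathcal R}=\{v\in\mathcal R\}$ put $\ell=1+\max\partial\beta(v)$. Define

$$E=\{r\in\mathcal R:\ \beta'_-(r)\text{ or }\beta'_+(r)\text{ does not exist, and }|\{v=r\}|=0\},$$

and $Q_1=\{v\in\mathcal R\setminus E\}$. The set $E$ is Borel and Lebesgue null.

To describe the vertical parts of $\beta$, let

$$\kappa^+_\delta=\sup\{r-v:[r,s]\in\beta,\ s\le\xi+\delta\},\qquad
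\kappa^-_\delta=\sup\{v-r:[r,s]\in\beta,\ s\ge\xi-\delta\}.$$

These functions are measurable, nonnegative and nondecreasing in $\delta$. Let $Q_\pm$ be the set where $\kappa_\delta^\pm=o(\delta)$ as $\delta\downarrow0$. Both sets are disjoint from $Q_{\mathcal R}$, and

$$Q_+\supset\{\xi<\sup\beta(v)\},\qquad Q_-\supset\{\xi>\inf\beta(v)\}.$$

Let $\mathcal T$ be the space of bounded $\zeta\in H^1(H)\cap L^2(V)$ with $\zeta(0)=0$ that vanish outside $\{v\in F\}$ for some compact $F\subset\mathcal R$. It contains $\chi(v)\phi$ for $\chi\in C_c^1(\mathcal R)$ and $\phi\in C_c^\infty((0,T]\times\Omega)$.

We seek

$$q\in L^2(Q),\qquad m\in L^\infty(V)\cap W^{1,\infty}(H),\quad m(T)=0,\qquad h/\ell\in L^2(Q_{\mathcal R}), \tag{4.1}$$

with $h$ extended by zero. Writing $p=m_t$ and $G=\int_t^Tq\,ds$, the optimality system is as follows.

*The control condition:*

$$[q(t),B^*p(t)]\in\partial L(t,y^*(t),u^*(t))\quad\text{a.e.} \tag{4.2}$$

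*The renormalized adjoint equation:*

$$\int_Q\big(p\zeta_t-\nabla m\cdot\nabla\zeta+(G+h)\zeta\big)=0\qquad\text{for all }\zeta\in\mathcal T. \tag{4.3}$$

*The conservation laws:* with $Y=\partial_iy^*$,

$$\int_Q\Big(\phi_t\,(pY_t+\nabla m\cdot\nabla Y)-\nabla\phi\cdot(Y_t\nabla m+p\nabla Y)+\phi\,(GY_t+p\,\partial_if)\Big)=0 \tag{4.4}$$

for $i=1,\dots,N$ and $\phi\in C_c^\infty((0,T]\times\Omega)$. If $f\in H^1(Q)$, we also require (4.4) for $i=0$ and $\phi\in C_c^\infty(Q)$.

*The sign conditions:*

$$p\ge0\ \text{ a.e. in }Q_+,\qquad p\le0\ \text{ a.e. in }Q_-. \tag{4.5}$$

*The identification of $h$:*

$$h\in p\,\partial\beta(v)\quad\text{a.e. in }Q_1, \tag{4.6}$$

and, a.e. on the part of $Q_1$ where both $\beta'_\pm(v)$ exist,

$$h\in\{p\beta'_-(v),\,p\beta'_+(v)\}\qquad\text{or}\qquad p\beta'_-(v)\le h\le p\beta'_+(v). \tag{4.7}$$

For smooth functions, (4.4) says $(\Box m-G)\,\partial_iv=p\,\partial_i\xi$. It is thus a form of the equation $\Box m-G=\beta'(v)p$ in which $\beta'$ does not appear. Condition (4.7) is of the type known as M-stationarity.

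We first construct a tangent to $\beta$ along $v$. On $Q_{\mathcal R}$ let

$$g_\lambda(s)=\lambda^{-1}\big(\beta(v+\lambda s)-\beta(v)\big),$$

defined when $\lambda s$ is small. Only countably many level sets of $v$ have positive measure. By the Arzelà–Ascoli theorem and a diagonal argument, there is a sequence $\lambda\downarrow0$ along which $g_\lambda$ converges, locally uniformly in $s$, on each of these level sets in $Q_{\mathcal R}$. On the rest of $Q_1$ the one-sided derivatives exist. Hence, along this sequence,

$$g_\lambda(s)\to g(s)=g(t,x,s)\qquad\text{at every point of }Q_1.$$

The difference quotients of $g$ in $s$ belong to $\partial\beta(v)$. Where $\beta'_\pm(v)$ exist, $g(s)=\beta'_\pm(v)s$ for $\pm s\ge0$. From now on $\lambda$ runs through this sequence.

Call $\zeta_0$ *admissible* if it is bounded, measurable and zero outside $Q_1\cap\{v\in F\}$ for some compact $F\subset\mathcal R$. We set $g(\zeta_0)=0$ outside $Q_1$.

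A *variation* is a tuple $\sigma=(z_0,w,z,\zeta,X,\eta)$ of the following kind.

* $[z_0,w]\in L^\infty(H)\times L^2(U)$, with $J(y^*+sz_0,u^*+sw)<\infty$ for some $s>0$. We write $J'(z_0,w)$ for the directional derivative.
* $z\in H^1(H^2(\Omega)\cap V)$ with $z(0)=0$, and $\zeta\in\mathcal T$.
* $X=(X_0,\dots,X_N)$, with $X_i\in C_c^\infty((0,T]\times\Omega)$ for $i\ge1$ and $X_0\in C_c^\infty(Q)$. We take $X_0=0$ unless $f\in H^1(Q)$.
* $\eta$ is bounded and measurable, and $\kappa_\delta^\pm/\delta\to0$ uniformly on $\{\pm\eta>0\}$.

The variations form a convex cone. Put

$$e_1=z_t-\zeta+X_t\cdot Dy^*,$$

$$e_2=\zeta_t+Az+g(\zeta_0)+\eta-Bw+X_t\cdot Dv-2\sum_{k=1}^N\partial_kX\cdot D\partial_ky^*-\Delta X\cdot Dy^*+X\cdot Df .$$

**LEMMA 4.1.** *There is $M$ such that, for every variation and every admissible $\zeta_0$,*

$$0\le J'(z_0,w)+M\Big(\|z+X\cdot Dy^*-z_0\|_{L^2(Q)}+\|e_1\|_{L^1(V)}+\|e_2\|_{L^1(H)}+\|\ell(\zeta-\zeta_0)\|_{L^2(Q_{\mathcal R})}\Big). \tag{4.8}$$

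**PROOF.** For small $\lambda$, the map $\Phi=\mathrm{id}+\lambda X$ is a diffeomorphism of $Q$. It is the identity near $t=0$ and near the lateral boundary. Put

$$\tilde y=y^*\circ\Phi+\lambda z,\qquad\tilde v=(v+\lambda\zeta)\circ\Phi,\qquad\tilde\xi=\big(\xi+\lambda g_\lambda(\zeta)+\lambda\eta\big)\circ\Phi,$$

with $g_\lambda(\zeta)=0$ outside $Q_{\mathcal R}$.

Where $\eta=0$, the pair $[v+\lambda\zeta,\ \xi+\lambda g_\lambda(\zeta)]$ belongs to $\beta$. Where $\eta>0$ we have $\zeta=0$, and for all $[r,s]\in\beta$,

$$(r-v)(s-\xi-\lambda\eta)\ge-\lambda\eta\,\kappa^+_{\lambda\eta}.$$

Indeed, if $s>\xi+\lambda\eta$, then $r\ge v$ and the product is nonnegative. Otherwise use $(r-v)(s-\xi)\ge0$ and $r-v\le\kappa^+_{\lambda\eta}$. The case $\eta<0$ is symmetric. So Lemma 2.1 applies with $d=o(\lambda^2)$.

Composition with $\Phi$ converges strongly to the identity in $L^2(Q)$ and in $H^1(Q)$. Also $(f\circ\Phi-f)/\lambda\to X\cdot Df$ in $L^2(Q)$. Since $y^*\in H^2(Q)$, the chain rule and the state equation give

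$$\tilde y=y^*+\lambda(z+X\cdot Dy^*)+o(\lambda)\quad\text{in }L^2(Q),$$

$$\tilde y_t-\tilde v=\lambda e_1+o(\lambda)\quad\text{in }L^2(V),$$

$$\tilde v_t+A\tilde y+\tilde\xi-B(u^*+\lambda w)=\lambda e_2+\lambda\big(g_\lambda(\zeta)-g(\zeta_0)\big)\circ\Phi+o(\lambda)\quad\text{in }L^2(Q).$$

On $Q_{\mathcal R}$ we have $g_\lambda(\zeta_0)\to g(\zeta_0)$ and $\limsup|g_\lambda(\zeta)-g_\lambda(\zeta_0)|\le\ell|\zeta-\zeta_0|$ pointwise. These functions are uniformly bounded, and the Jacobian of $\Phi$ tends uniformly to $1$. Hence

$$\limsup\big\|\big(g_\lambda(\zeta)-g(\zeta_0)\big)\circ\Phi\big\|_{L^2(Q)}\le\|\ell(\zeta-\zeta_0)\|_{L^2(Q_{\mathcal R})}.$$

Apply Lemma 2.2 to $[y^*+\lambda z_0,\ u^*+\lambda w]$, and estimate $\mathcal S(u^*+\lambda w)-\tilde y$ by Lemma 2.1. Dividing by $\lambda$ and passing to the limit gives (4.8). ∎

**LEMMA 4.2.** *There is a convex set $\mathcal K$ of quadruples $(q,\mu,p,h)$, weakly compact in $L^2(Q)\times L^2(V)\times L^2(Q)\times L^2(Q_{\mathcal R};\ell^{-2})$, with two properties.*

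*(i) Every element satisfies (4.1)–(4.5) with $m=\mu+A^{-1}G$.*

*(ii) For every admissible $\zeta_0$, some element satisfies*

$$\int_{Q_1}\big(p\,g(\zeta_0)-h\zeta_0\big)\ge0. \tag{4.9}$$

**PROOF.** Let $\mathcal K_0$ be the set of quadruples $k$ for which $\|q\|_{L^2}$, $\|\mu\|_{L^\infty(V)}$, $\|p\|_{L^\infty(H)}$ and $\|h/\ell\|_{L^2}$ are at most $M$. It is convex and weakly compact. Fix $\zeta_0$ and put

$$\mathcal L(\sigma,k)=J'(z_0,w)+\int_Q\Big(q\,(z+X\cdot Dy^*-z_0)+\nabla\mu\cdot\nabla e_1+pe_2+h(\zeta-\zeta_0)\Big).$$

By (4.8), $\mathcal L$ is finite and $\max_k\mathcal L(\sigma,k)\ge0$ for each $\sigma$. It is convex in $\sigma$, and affine and weakly continuous in $k$. Fan's minimax theorem [6] therefore gives one $k\in\mathcal K_0$ with $\mathcal L(\sigma,k)\ge0$ for all $\sigma$.

Now $\mathcal L$ is the sum of the integral in (4.9) and a function $\mathcal L_0(\sigma,k)$ that is positively homogeneous in $\sigma$ and independent of $\zeta_0$. Both summands must be nonnegative. Thus

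$$\mathcal K=\{k\in\mathcal K_0:\ \mathcal L_0(\sigma,k)\ge0\text{ for all }\sigma\}$$

is convex, weakly compact and satisfies (ii). To prove (i), we vary the components of $\sigma$ separately.

*Variation of $[z_0,w]$.* We obtain

$$J(y^*+z_0,u^*+w)-J(y^*,u^*)\ge\int_Q(qz_0+pBw).$$

Replacing $[z_0,w]$ by zero where $|z_0(t)|_H>n$ and letting $n\to\infty$ extends this to all $z_0\in L^2(Q)$. Subgradients of a convex integral functional are pointwise subgradients [12], so (4.2) follows.

*Variation of $z$.* With $\psi=Az$ we get

$$\int_Q\big((A^{-1}q+p)\psi+\mu\psi_t\big)=0\qquad\text{for all }\psi\in H^1(H),\ \psi(0)=0.$$

Hence $\mu_t=A^{-1}q+p$ and $\mu(T)=0$. So $m_t=p$, and (4.1) holds. We also note that

$$\int_Q\nabla\mu\cdot\nabla\psi=\int_Q(\nabla m\cdot\nabla\psi-G\psi),\qquad\psi\in L^2(V). \tag{4.10}$$

*Variation of $\zeta$.* Together with (4.10), this gives (4.3).

*Variation of $\eta$.* We get $\int_Qp\eta\ge0$. By Egorov's theorem, $Q_\pm$ is exhausted, up to a null set, by sets on which $\kappa^\pm_\delta/\delta\to0$ uniformly. This gives (4.5).

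*Variation of $X$.* Let $X_i=\phi$, the other components being zero. Then

$$\int_Q\Big(q\phi Y+\nabla\mu\cdot\nabla(\phi_tY)+p\,(\phi_tY_t-2\nabla\phi\cdot\nabla Y-Y\Delta\phi+\phi\,\partial_if)\Big)=0. \tag{4.11}$$

Here $\int_Qq\phi Y=\int_QG(\phi Y)_t$. Since $m(T)=0$, we also have $\int_Q\nabla m\cdot W_t=\int_Qp\operatorname{div}W$ for $W=Y\nabla\phi\in H^1(Q)^N$. This follows by approximating $W$ with smooth fields, and it means that

$$\int_QY\nabla m\cdot\nabla\phi_t=\int_Q\big(p\nabla Y\cdot\nabla\phi+pY\Delta\phi-Y_t\nabla m\cdot\nabla\phi\big).$$

Inserting these two identities and (4.10) in (4.11) gives (4.4). ∎

**LEMMA 4.3.** *Some element of $\mathcal K$ satisfies (4.6) and (4.7).*

**PROOF.** In $L^2(Q_1)^2$ take

$$Z=\{[\ell\zeta_0,g(\zeta_0)]:\ \ell\zeta_0\in L^2(Q_1)\},\qquad K=\{[-h/\ell,\,p]|_{Q_1}:\ (q,\mu,p,h)\in\mathcal K\}.$$

Since $g$ is $\ell$-Lipschitz in $s$, the set $Z$ is closed, and the points given by admissible $\zeta_0$ are dense in it. The set $K$ is convex and weakly compact, so (4.9) implies (3.1).

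Take an element of $\mathcal K$ whose image is the point $e$ of Theorem 3.1, and put $\Gamma(s)=p\,g(s)-hs$. For every $\varepsilon>0$ there is $\bar\zeta$ such that

$$\int_{Q_1}\big(\Gamma(\zeta_0)-\Gamma(\bar\zeta)\big)\ge-2\varepsilon\|\ell(\zeta_0-\bar\zeta)\|_{L^2} \tag{4.12}$$

whenever the norm on the right is small.

Suppose that (4.6) or (4.7) fails. Then there are $c>0$ and a set $Q'\subset Q_1$ of positive measure on which $\ell\le1/c$ and one of the following holds throughout:

1. all difference quotients of $\Gamma$ are at least $c$;
2. all difference quotients of $\Gamma$ are at most $-c$;
3. $\Gamma$ has slope at least $c$ for $s<0$ and at most $-c$ for $s>0$.

In these three cases let $\iota=-1$, $\iota=1$ and $\iota=\operatorname{sign}\bar\zeta$ respectively, with $\operatorname{sign}0=1$. Then $\Gamma(\bar\zeta+\tau\iota)\le\Gamma(\bar\zeta)-c\tau$ on $Q'$ for $\tau>0$. Taking $\zeta_0=\bar\zeta+\tau\iota1_{Q'}$ in (4.12), with $\tau$ small, gives $c^2|Q'|^{1/2}\le2\varepsilon$. This is impossible, because $c$ and $Q'$ do not depend on $\varepsilon$. ∎

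Lemmas 4.2 and 4.3 establish the main result.

**THEOREM 4.4.** *Let $\beta$ be any maximal monotone graph with $0\in D(\beta)$. Under the hypotheses of Section 2, every locally optimal pair $[y^*,u^*]$ of (1.1), (1.2) admits functions $q,m,h$ satisfying (4.1)–(4.7). In particular,*

$$p\,\xi=\min\{p\,s:\ s\in\beta(y_t^*)\}\qquad\text{a.e. in }Q.$$

The last assertion follows from (4.5) and the inclusions stated for $Q_\pm$.

**COROLLARY 4.5.** *Suppose in addition that $\beta$ is locally Lipschitz on $\mathbb R$, and that one of the following holds:*

*(a) $\beta$ has both one-sided derivatives outside a countable set;*

*(b) the image of Lebesgue measure under $y_t^*$ has no singular continuous part.*

*Then $h=a\,m_t$ a.e. in $Q$ for a measurable $a\in\partial\beta(y_t^*)$. In case (a), (4.7) holds a.e. in $Q$. If (1.3) holds as well, then $h\in L^1(Q)$ and*

$$m_{tt}-\Delta m-a\,m_t=\int_t^Tq\,ds\ \text{ in }\mathcal D'(Q),\qquad m(T)=m_t(T)=0. \tag{4.13}$$

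**PROOF.** In both cases $|\{v\in E\}|=0$, so $Q_1$ has full measure. In case (a), the one-sided derivatives can still fail to exist on level sets of $v$ of positive measure. On those sets (4.7) carries, by its definition, no requirement.

Under (1.3) we have $\ell\le C(1+|v|+|\xi|)$, so $\ell\in L^2(Q)$ and $h\in L^1(Q)$. Choose $\chi\in C_c^1(\mathbb R)$ equal to $1$ near $0$. For $\phi\in C_c^\infty((0,T]\times\Omega)$, the functions $\chi(v/n)\phi$ belong to $\mathcal T$. They converge to $\phi$ in $H^1(Q)$ and boundedly a.e. Passing to the limit in (4.3) gives (4.13). ∎

**REMARK.** The last paragraph of the proof does not use (a) or (b), so we also recover (1.4) for every $\beta$ allowed in [14]. Moreover $Dv=0$ a.e. on $\{v\in E\}$, since $E$ is null and $v\in H^1(Q)$. Thus, for any locally Lipschitz $\beta$, relation (1.5) holds a.e. on $\{Dv\ne0\}$.

Unlike [14], we do not assert that the multipliers are limits of regularized ones. Nor do we obtain a sign for $\Box m-G$ where $\xi$ is an endpoint of a vertical segment of $\beta$.

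**EXAMPLE 1.** *$\beta$ is convex.* The one-sided derivatives exist everywhere, and (4.7) sharpens the inclusion of [14, Theorem 4.2]. Where $p<0$, the coefficient $a$ must be an endpoint of $\partial\beta(v)$.

The argument in [14] ends by subtracting inclusions of the form $h^\pm\in v^\pm\partial\beta$ with $v^\pm>0$. At a corner of $\beta$, the set $v^+\partial\beta-v^-\partial\beta$ is strictly larger than $(v^+-v^-)\partial\beta$. Lemma 4.3 covers these points too.

**EXAMPLE 2.** *$\beta=\operatorname{sign}$.* Here $h=0$, and (4.3) is the equation $\Box m=G$ on $\{v\ne0\}$ in renormalized form. By (4.5), $p=0$ where $|\xi|<1$, and $p\xi\le0$ on $\{v=0\}$.

Suppose that $v=0$ on a smooth hypersurface $\Sigma\subset Q$ with unit normal $n=(n_0,n')$, where $n'\ne0$. Suppose that near $\Sigma$ the function $f$ is continuous, and that $y^*$ and $m$ are $C^2$ up to $\Sigma$ on each side. Write $[\![\cdot]\!]$ for the jump in the direction $n$ and $\{\cdot\}$ for the mean of the two traces. Put $\vartheta=n_0^2-|n'|^2$.

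The part of $\Box m$ carried by $\Sigma$ has density $h_\Sigma=\vartheta[\![\partial_nm]\!]$. Also $[\![D^2y^*]\!]=c\,n\otimes n$ with $\vartheta c=-[\![\xi]\!]$. By (4.4), the normal flux is continuous across $\Sigma$, which reads

$$\vartheta\big([\![\partial_nm]\!]\{\partial_iv\}+c\,n_i\{p\}\big)=0,\qquad i=1,\dots,N.$$

Since $\{\partial_iv\}=n_i\{\partial_nv\}$, we obtain the transmission condition

$$h_\Sigma\,\{\partial_nv\}=[\![\xi]\!]\,\{p\}.$$

At a reversal of the velocity, $|[\![\xi]\!]|=2$. This gives a precise meaning to the formal term $2\delta(v)p$, in which both $p$ and $Dv$ may jump.

## 5. A CONTROL PROBLEM FOR WHICH THE GRADIENT RELATION FAILS

Take $\Omega=(-6,6)$, $U=V$ and $B$ the identity. The time $T\le1/8$ will be fixed below.

**The nonlinearity.** For a sequence of signs $\omega$, put

$$r_j(\omega)=2\sum_{i\le j}\omega_i4^{-i},\qquad r(\omega)=\lim_j r_j(\omega),\qquad\Theta_j(\omega)=\sum_{i\le j}i^{-1/2}\omega_i .$$

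The intervals $\mathcal I_j(\omega)=[r_j-4^{-j},r_j+4^{-j}]$, $j\ge1$, are nested. Distinct intervals of one generation are disjoint. They define the null Cantor set $\mathcal C=\{r(\omega)\}$.

For $r\notin\mathcal C$, let $\Theta(r)=\Theta_j(\omega)$, where $\mathcal I_j(\omega)$ is the last interval containing $r$. Put $\Theta(r)=0$ if there is none. Define

$$\beta(r)=\int_0^r(1+\cos\Theta(s))\,ds.$$

Then $0\le\beta'\le2$, so (1.3) holds, and $\beta$ is linear near $0$.

The intervals of generation $i>j$ fill the fraction $2^{j-i}$ of $\mathcal I_j$. Hence $\int_{\mathcal I_j}|\Theta-\Theta_j|\le2j^{-1/2}4^{-j}$. Since $|r(\omega)-r_j(\omega)|\le\frac23 4^{-j}$, it follows that

$$|\beta(r+s)-\beta(r)-(1+\cos\Theta_j(\omega))s|\le2j^{-1/2}4^{-j}\qquad\text{for } r=r(\omega),\ |s|\le\tfrac13 4^{-j}. \tag{5.1}$$

**The state.** Let $\nu$ be the law of $r(\omega)$ for independent symmetric signs. On $[-\frac32,\frac32]$, let $W$ be the inverse of

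$$r\mapsto r+\nu([-1,r])-\tfrac12,\qquad r\in[-1,1].$$

Extend $W$ affinely so that it vanishes at $\pm2$, and by zero beyond. It is odd and Lipschitz. It maps $C=\{\sigma\in[-\frac32,\frac32]:W(\sigma)\in\mathcal C\}$ bijectively onto $\mathcal C$, carrying Lebesgue measure to $\nu$. For a.e. $\sigma\notin C$, the function $\beta$ is differentiable at $W(\sigma)$. Put

$$y^*(t,x)=-\int_{-\infty}^{x-t}W,\qquad v=y^*_t=W(x-t),\qquad u^*=\beta(v)\in L^\infty(V).$$

Then $\Box y^*=0$, so $y^*=\mathcal Su^*$ for the corresponding initial data.

Regard $\Theta_j$ as a function on $C$, extended by zero. Let $\langle\cdot\rangle$ denote the mean over $\theta\in\mathbb R/2\pi\mathbb Z$. For every bounded Borel function $\Psi(\sigma,\theta)$ continuous in $\theta$,

$$\int_C\Psi(\sigma,\Theta_j(\sigma))\,d\sigma\to\int_C\langle\Psi\rangle\,d\sigma. \tag{5.2}$$

By density it suffices to check this for a function of finitely many signs times $e^{\mathrm ik\theta}$. For $k\ne0$ it follows from $\prod_{n<i\le j}\cos(ki^{-1/2})\to0$ as $j\to\infty$.

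Let $a(\sigma,\theta)=1+\cos\theta$ for $\sigma\in C$. For $\sigma\notin C$ let $a(\sigma,\theta)=\beta'(W(\sigma))$, or $0$ where this derivative does not exist. We evaluate $a$ at $\sigma=x-t$, and put $a_j=a(x-t,\Theta_j(x-t))$. By (5.1) on $C$ and differentiability off $C$,

$$4^j\sup_{|s|\le4^{-j}/3}|\beta(v+s)-\beta(v)-a_js|\to0\qquad\text{boundedly a.e. in }Q. \tag{5.3}$$

**The adjoint state.** On $[0,T]\times\mathbb R$ define

$$M_\pm F(t,x)=\tfrac12\int_t^TF(t',x\pm(t'-t))\,dt'.$$

The solution of $\Box m=F$ with zero final data satisfies $m_t=-(M_++M_-)F$.

Let $\psi(s)=s^2(1-2s)$. Choose a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-3,3]$ and supported in $[-4,4]$. Put

$$G=\chi(x)\,\partial_t\big[\psi(1-t/T)\big],\qquad q=-G_t,\qquad P_0=-(M_++M_-)G.$$

Then $G=\int_t^Tq\,ds$ and $|P_0|\le2$. For $|x|\le2$ we have $P_0=\psi(1-t/T)$.

Consider the equation

$$P=P_0-M_+(aP)-M_-\langle aP\rangle \tag{5.4}$$

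for bounded Borel functions $P(t,x,\theta)$. We require $P$ to be continuous in $(t,\theta)$ on each line $x-t=\sigma$, and independent of $\theta$ when $\sigma\notin C$. The right side preserves this class. For the last term this follows by dominated convergence from

$$M_-F(t,\sigma+t)=\tfrac14\int_{\sigma-2(T-t)}^{\sigma}\hat F\big(t+\tfrac{\sigma-\sigma'}2,\sigma'\big)\,d\sigma',\qquad\hat F(t,\sigma)=F(t,\sigma+t). \tag{5.5}$$

The right side of (5.4) is a contraction with constant $2T$ in the supremum norm. So (5.4) has a solution, supported in $|x|\le4+T-t$, and $P=P_0+O(T)$ uniformly. Put

$$p=\langle P\rangle,\qquad h=\langle aP\rangle.$$

Averaging (5.4) shows that $p=m_t$, where $\Box m=G+h$ with zero final data. By its support, $m$ satisfies the Dirichlet condition.

On a line $x-t=\sigma\in C$, with $s=1-t/T$, we have $p=\psi(s)+O(T)$ and

$$h-p=\langle P\cos\theta\rangle=-M_+\langle aP\cos\theta\rangle=-\frac T4\int_0^s\psi+O(T^2).$$

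Now $\int_0^s\psi=s^3(\frac13-\frac s2)>0$ on $[\frac25,\frac35]$, while $\psi(\frac25)>0>\psi(\frac35)$. Fix $T$ small. Then on each such line there is a point where $p=0$ and $h\ne0$. By continuity along the lines and Fubini's theorem,

$$|h|>2|p|\quad\text{on a subset of }Q\text{ of positive measure}. \tag{5.6}$$

**The cost.** Put $P_j=P(t,x,\Theta_j(x-t))$ and $h_j=a_jP_j$. By (5.2), $h_j\rightharpoonup h$ in $L^2(Q)$. By (5.2) and (5.5), $R_j=M_-(h_j-h)\to0$ pointwise and boundedly.

Let $\Box m_j=G+h_j$ with zero final data, and $p_j=\partial_tm_j$. Since $\Theta_j(x-t)$ is constant along the lines over which $M_+$ integrates, (5.4) gives

$$p_j=P_j-R_j.$$

The $p_j$ are bounded in $L^\infty(Q)$, and $\partial_tp_j$ is bounded in $L^\infty(H^{-1}(\Omega))$ by the energy estimate. By compactness, $p_j\to p$ in $C([0,T];H^{-1}(\Omega))$.

For $w\in L^2(V)$ put $z=\mathcal S(u^*+w)-y^*$ and $|w|_1=\|w\|_{L^1(V)}$. D'Alembert's formula for the odd periodic extension and Gronwall's lemma give $\|z_t\|_{L^\infty(Q)}\le c|w|_1$. The energy identity gives $\int_Q(p_j\Box z+z_t\Box m_j)=0$, and $\int_QGz_t=\int_Qqz$. Therefore

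$$\int_Q(qz+p_jw)=\int_Qp_j\big(\beta(v+z_t)-\beta(v)-a_jz_t\big)-\int_Qa_jR_jz_t .$$

For small $w\neq0$ choose the largest $j$ with $c|w|_1\le4^{-j}/3$. Then $4^{-j}\le12c|w|_1$, and $j\to\infty$ as $|w|_1\to0$. By (5.3) and the convergence of $R_j$ and $p_j$,

$$\int_Q(qz+pw)=o(|w|_1).$$

This integral is also $O(|w|_1)$ for all $w$. Hence there is a bounded, continuous, nondecreasing function $\epsilon$ with $\epsilon(0)=0$ such that

$$\Big|\int_Q(qz+pw)\Big|\le|w|_1\,\epsilon(|w|_1/T). \tag{5.7}$$

Define

$$\Lambda(s)=s^2+\int_0^{2s}\epsilon,\qquad L(t,y,u)=(q(t),y)_H+(p(t),u)_H+\Lambda(\|u-u^*(t)\|_V).$$

This integrand is convex and continuously differentiable in $(y,u)$. It satisfies (L1), and (L2) with $\hat u=u^*$. By Jensen's inequality and (5.7),

$$J(\mathcal S(u^*+w),u^*+w)-J(y^*,u^*)\ge\|w\|^2_{L^2(V)}.$$

So $[y^*,u^*]$ is the unique optimal pair.

Finally, $\partial L(t,y^*(t),u^*(t))=\{[q(t),B^*p(t)]\}$, and $B^*$ is injective. Thus (4.2) determines $q$ and $p$, and hence $m$ and $h=\Box m-G$. Since $\partial\beta\subset[0,2]$, inequality (5.6) excludes (1.5). We have proved the following.

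**THEOREM 5.1.** *There is a problem (1.1), (1.2) satisfying the hypotheses of Section 2, with $N=1$, $\beta$ nondecreasing and globally Lipschitz, and $L(t,\cdot,\cdot)$ convex and continuously differentiable, which has the following properties. Its optimal pair is unique. For this pair, no functions $q$, $m$ and $a\in\partial\beta(y_t^*)$ satisfy both (4.2) and (4.13). Consequently the exceptional set $\{y_t^*\in E\}$ cannot be omitted from Theorem 4.4.*

**REMARK.** I do not know whether such an example exists with an integrand independent of $t$.
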